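\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}

\title{\LARGE \bf Synchronization of Identical LTI Agents over Finite Fields - A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the synchronization theorem of Hengster-Movri\'c, Lehk\'y and Adib Yaghmaie. That theorem guarantees finite-time synchronization of $N$ identical LTI agents over a finite field when $A-BK$ is nilpotent and the graph matrix is row-stochastic with characteristic polynomial $(\lambda-1)\lambda^{N-1}$. Earlier proofs bring the network to block-triangular form. We instead multiply out a high enough power of the closed-loop matrix and find that every term is either zero or already synchronized. No canonical form, change of coordinates or error dynamics is needed. A small example illustrates the argument.
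\end{abstract}

\section{Introduction and Preliminaries} \label{sec:intro} \noindent
Agents that store and exchange only finitely many symbols are naturally modeled over a finite field. Networks of such agents have been proposed for averaging and pose estimation by sensors with little memory~\cite{pasqualetti}.

For scalar agents, Pasqualetti, Borra and Bullo~\cite{pasqualetti} characterize the graphs that yield consensus through the characteristic polynomial of the adjacency matrix. Related criteria for synchronization appear in~\cite{meng,zou}, while~\cite{xu} treats single-input linear time-invariant (LTI) agents following a leader over an acyclic graph. Hengster-Movri\'c, Lehk\'y and Adib Yaghmaie~\cite[Theorem~2]{source} show that every row-stochastic consensus graph also synchronizes identical LTI agents, under any stabilizing single-agent gain. Their proof puts the Laplacian in Jordan form, transforms the network accordingly, and studies a synchronization error on an invariant complement of the synchronized states.

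Over the real numbers, the same phenomenon is known as \textit{deadbeat synchronization}. The closest earlier result is due to Tuna~\cite[Theorem~2]{tuna2012}, whose system becomes the one studied here when his matrices $L$, $C$, $Q$ are taken to be $B$, $K$, $I$. His proof carries over to finite fields and is the shortest earlier one known to us. It has four steps: choose a Jordan basis for the graph matrix, lift it to the network, bound the nilpotency index of the resulting block-triangular matrices, and transform back. Both the time bound and the closed-form solution stated below are found there.

This paper proves~\cite[Theorem~2]{source} in full, with that time bound, using none of those four steps. The idea is that at each instant a state is acted on either by the nilpotent local matrix or by the graph. Too many local steps in a row annihilate it. Whatever survives long enough has therefore passed through the graph often enough to be in consensus.

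The tool is an expansion of the transition matrix into words. Tuna used this expansion, with a count of runs of equal letters, in an asymptotic analysis of neutrally stable real systems~\cite[proof of Theorem~1]{tuna2008}. The count also resembles the textbook proof that a sum of commuting nilpotent matrices is nilpotent. Our contribution is to observe that, under the present hypotheses, the expansion can be summed exactly. In contrast to~\cite{source,tuna2012,xu}, nothing is triangularized, and in contrast to~\cite{tuna2008}, there are no norm estimates.

Section~\ref{sec:scalar} derives the one property of the graph that is needed, and Section~\ref{sec:lti} completes the proof. Section~\ref{sec:further} records two by-products, on switching graphs and on the time bound. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\subsection{Matrices over $\mathbb{F}_p$} \noindent
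All matrices have entries in the field $\mathbb{F}_p$ of integers modulo a prime $p$. We write $I_N$ for the identity matrix, $\mathbf{1}_N$ for the column of ones, and $P_X(\lambda)=\det(\lambda I-X)$. The Kronecker product is bilinear and obeys
\begin{equation} \label{eq:kron}
    (X\otimes Y)(X'\otimes Y')=XX'\otimes YY'.
\end{equation}
The proof uses two textbook facts, valid over any field. The first is the Cayley--Hamilton theorem, $P_X(X)=0$. The second is that a simple root of $P_X$ has a one-dimensional eigenspace.

\begin{Def}
    For $A\in\mathbb{F}_p^{n\times n}$ and $B\in\mathbb{F}_p^{n\times m}$, a gain $K\in\mathbb{F}_p^{m\times n}$ is \textit{stabilizing} if $A-BK$ is nilpotent, or equivalently $(A-BK)^n=0$.
\end{Def}

This is the meaning of the term in~\cite{source}, where such a gain is among the hypotheses of the theorem.

\subsection{Admissible Graphs} \noindent
A weighted directed graph on $N$ nodes is identified with its adjacency matrix $E=[e_{ij}]\in\mathbb{F}_p^{N\times N}$. Here $e_{ij}$ is the weight that agent $i$ gives to agent $j$, and self-loops are allowed.

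\begin{Def}
    The matrix $E$ is \textit{row-stochastic} if $E\mathbf{1}_N=\mathbf{1}_N$, and its \textit{Laplacian} is then $L=I_N-E$. It is \textit{admissible} if, in addition, $P_E(\lambda)=(\lambda-1)\lambda^{N-1}$.
\end{Def}

\section{Scalar Agent Consensus} \label{sec:scalar} \noindent
Scalar agents with dynamics $x(k+1)=Ex(k)$ agree at time $r$, from every initial state, exactly when all rows of $E^r$ are equal. That this happens for admissible graphs is known from~\cite{pasqualetti}. We include a direct proof.

\begin{Lem} \label{Lem:graph}
    Let $E$ be admissible. Then $E^{r+1}=E^r$ holds for $r=N-1$. For any $r\ge0$ for which it holds, all rows of $E^r$ are equal.
\end{Lem}

\begin{proof}
    The Cayley--Hamilton theorem reads $E^N=E^{N-1}$. If $EE^r=E^r$, each column of $E^r$ is fixed by $E$. The eigenvalue $1$ is simple, so each column is a multiple of $\mathbf{1}_N$.
\end{proof}

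\section{LTI Agent Synchronization} \label{sec:lti} \noindent
Let each of $N$ agents have a state $x_i\in\mathbb{F}_p^n$ and an input $u_i\in\mathbb{F}_p^m$, governed by
\begin{equation} \label{eq:agents}
    \begin{aligned}
        x_i(k+1)&=Ax_i(k)+Bu_i(k),\\
        u_i(k)&=-K\Big(x_i(k)-\sum\nolimits_j e_{ij}x_j(k)\Big).
    \end{aligned}
\end{equation}
Set $F=A-BK$ and $G=BK$, so that $F+G=A$. The stacked state $x=[x_1^\top~\cdots~x_N^\top]^\top$ then satisfies
\begin{equation} \label{eq:total}
    x(k+1)=Mx(k),\qquad M=I_N\otimes F+E\otimes G.
\end{equation}

\begin{Theo} \label{Theo:main}
    \textup{\cite[Theorem~2]{source}, with the time bound of~\cite{tuna2012}.}
    Let $E$ be admissible and $K$ stabilizing. Let $\pi\in\mathbb{F}_p^N$ satisfy $\pi^\top E=\pi^\top$ and $\pi^\top\mathbf{1}_N\neq0$, and define
    \begin{equation*}
        \alpha(k)=\sum\nolimits_i\pi_ix_i(k)\Big/\sum\nolimits_i\pi_i.
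    \end{equation*}
    Take any $\nu\ge1$ and $r\ge0$ with $F^\nu=0$ and $E^{r+1}=E^r$, for instance $\nu=n$ and $r=N-1$. Then every solution of~\eqref{eq:agents} satisfies $\alpha(k+1)=A\alpha(k)$ for all $k\ge0$, and
    \begin{equation*}
        x_1(k)=\dots=x_N(k)=\alpha(k)\quad\text{for all }k\ge\nu r.
    \end{equation*}
\end{Theo}

\begin{proof}
    Multiplying out $M^k$ by~\eqref{eq:kron} gives
    \begin{equation} \label{eq:words}
        M^k=\sum\nolimits_W E^{g(W)}\otimes W,
    \end{equation}
    where $W$ runs over the $2^k$ words of length $k$ in the letters $F,G$, each evaluated as a matrix product, and $g(W)$ counts the letters $G$.

    Let $k\ge\nu r$, and mark off in $W$ a total of $r$ disjoint stretches of $\nu$ consecutive letters. If some stretch contains no $G$, it is $F^\nu$, and $W=0$. Otherwise $g(W)\ge r$, and $E^{g(W)}=E^r$. In both cases $E^{g(W)}\otimes W=E^r\otimes W$. Summing over $W$,
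    \begin{equation} \label{eq:closed}
        M^k=E^r\otimes(F+G)^k=E^r\otimes A^k.
    \end{equation}
    The rows of $E^r$ are equal by Lemma~\ref{Lem:graph}. Hence the blocks $x_i(k)$ of $M^kx(0)$ are equal to one another, and so to their weighted mean $\alpha(k)$.

    Finally, $\pi^\top E=\pi^\top$ gives
    \begin{equation*}
        (\pi^\top\otimes I_n)M=\pi^\top\otimes(F+G)=A(\pi^\top\otimes I_n).
    \end{equation*}
    Applied to $x(k)$, for any $k\ge0$, and divided by $\pi^\top\mathbf{1}_N$, this is $\alpha(k+1)=A\alpha(k)$.
\end{proof}

\begin{Rem}
    The derivation of~\eqref{eq:closed} uses only $F^\nu=0$ and $E^{r+1}=E^r$, and involves no division. Under these two relations,~\eqref{eq:closed} therefore holds over any commutative ring. This includes the integers modulo $2^b$, where a Jordan form need not exist.
\end{Rem}

\section{Further Consequences of the Expansion} \label{sec:further} \noindent
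The proof of Theorem~\ref{Theo:main} is complete and does not depend on this section.

\subsection{Switching Graphs} \noindent
Switching topologies are named in~\cite{source} as a direction for future work. They are studied for scalar agents in~\cite{li}. For single-input leader-following agents,~\cite[Theorem~4.8]{xu} covers follower graphs with an acyclic union. The count above applies, with or without cycles, whenever scalar agents agree within $r$ steps under every switching sequence.

\begin{Prop}
    Let $F^\nu=0$ and $r\ge1$. Let $\mathcal{S}$ be a set of row-stochastic $N\times N$ matrices such that every product of $r$ members, repetitions allowed, has equal rows. Replace $E$ in~\eqref{eq:agents} by any sequence $E(k)\in\mathcal{S}$. Then, for every initial state and all $k\ge\nu r$, the states $x_i(k)$ are equal and $x_i(k+1)=Ax_i(k)$.
\end{Prop}

\begin{proof}
    Multiply out the transition matrix from time $0$ to time $k$. A word $W$ with letters $G$ at the times $t_1<\dots<t_g$ contributes $E(t_g)\cdots E(t_1)\otimes W$. As before, either $W=0$ or $g\ge r$. In the second case $E(t_g)\cdots E(t_1)$ has equal rows, since multiplication on the right preserves equality of rows. Thus every term has equal block rows, and the $x_i(k)$ coincide. The inputs $u_i(k)$ then vanish because $E(k)$ is row-stochastic.
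\end{proof}

\subsection{Exact Synchronization Time} \noindent
For a fixed graph, the count is tight for every single-input agent with invertible $A$.

\begin{Prop} \label{Prop:sharp}
    In Theorem~\ref{Theo:main}, let $m=1$, let $A$ be invertible, and let $r\ge0$ be the least integer with $E^{r+1}=E^r$. Then the first time at which the agents agree for all initial states is exactly $nr$.
\end{Prop}

\begin{proof}
    Theorem~\ref{Theo:main} gives agreement at time $nr$. For the converse we may assume $r\ge1$, so that $LE^r=0\neq LE^{r-1}$. Suppose that all solutions agree at time $k$, and write $(F+zG)^k=\sum_j z^jC_j$ with $z$ an indeterminate. As $L\mathbf{1}_N=0$, the expansion~\eqref{eq:words} gives
    \begin{equation*}
        0=(L\otimes I_n)M^k=\sum\nolimits_{j<r}LE^j\otimes C_j.
    \end{equation*}
    If the least index $j$ with $C_j\ne0$ were below $r$, multiplying by $E^{r-1-j}\otimes I_n$ would leave $LE^{r-1}\otimes C_j=0$, which is impossible. So $z^r$ divides every entry of $(F+zG)^k$, and $z^{nr}$ divides $(\det(F+zG))^k$.

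    Since $G$ has rank at most one, $\det(F+zG)$ has degree at most one in $z$. Its values at $0$ and $1$ are $0$ and $\det A\neq0$, so it equals $z\det A$. Hence $z^{nr}$ divides $z^k$, and $k\ge nr$.
\end{proof}

\section{Numerical Example} \label{sec:example} \noindent
Take three double integrators over $\mathbb{F}_3$, with $K=[1~~2]$ and
\begin{equation*}
    A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
    B=\begin{bmatrix}0\\1\end{bmatrix},\quad
    E=\begin{bmatrix}1&0&0\\1&1&2\\1&1&2\end{bmatrix}.
\end{equation*}
The matrix $E$ is admissible, and every row of $E^2$ equals $\pi^\top=[1~~0~~0]$. Moreover,
\begin{equation*}
    F=\begin{bmatrix}1&1\\2&2\end{bmatrix},\quad
    G=\begin{bmatrix}0&0\\1&2\end{bmatrix},\quad F^2=0,
\end{equation*}
so one can take $\nu=r=2$. The words of length four with fewer than two letters $G$ are
\begin{equation*}
    FFFF,~~GFFF,~~FGFF,~~FFGF,~~FFFG.
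\end{equation*}
Each contains $FF$ and vanishes, so $M^4=E^2\otimes A^4$. At length three the word $FGF$ is nonzero, and
\begin{equation*}
    M^3=E^2\otimes A^3+(E-E^2)\otimes\begin{bmatrix}2&2\\1&1\end{bmatrix}.
\end{equation*}
The following trajectory needs all four steps, in agreement with Proposition~\ref{Prop:sharp}.
\begin{equation*}
    \begin{array}{c|ccccc}
        k & 0 & 1 & 2 & 3 & 4\\ \hline
        x_1^\top & (0,1) & (1,1) & (2,1) & (0,1) & (1,1)\\
        x_2^\top & (1,0) & (1,2) & (0,2) & (2,2) & (1,1)\\
        x_3^\top & (0,0) & (0,0) & (0,2) & (2,2) & (1,1)
    \end{array}
\end{equation*}

\section{Conclusion} \label{sec:conclusion} \noindent
Identical LTI agents with a stabilizing gain synchronize over an admissible graph because a word of length at least $\nu r$ contains either $\nu$ consecutive local steps or $r$ graph steps. The gain enters this count only through $\nu$, and the graph only through $r$. This gives a direct explanation of the separation between controller design and graph design found in~\cite{source}.

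\end{document}
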